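# Decentralized Detection of Independent Hidden Targets: Complexity and a Tight 1/e Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodularity yields constant-factor guarantees for sensor planning when the positions of the targets are known. We study event detection when they are hidden. Targets follow independent Markov chains, a sensor learns only what its own scans detect, and the first detection of each target earns a reward that does not increase with time. We show that the approximation threshold of this class of decentralized POMDPs is exactly $1/e$. A deterministic polynomial-time algorithm finds a fixed scan schedule that earns a $1/e-\varepsilon$ fraction of the optimum, even compared with a team that shares all its observations. Achieving $1/e+\varepsilon$ is NP-hard, with a number of agents that depends only on $\varepsilon$. With shared observations, every constant ratio above $(e-1)/(e+1)$ remains NP-hard. If targets may be correlated, or may be observed without being detected, every constant ratio is NP-hard.

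## 1 Introduction

Decentralized POMDPs are the standard model of cooperative planning with private information. They are NEXP-hard to solve [Bernstein *et al.*, 2002] and to approximate [Rabinovich *et al.*, 2003], so efficient algorithms with guarantees must rely on structure. Sensor networks have been a main source of such structure [Nair *et al.*, 2005]. Kumar and Zilberstein [2009] introduced *event-detecting* multi-agent MDPs (eMMDPs), in which sensors try to detect independently moving targets as early as possible. They obtained a factor-2 approximation from submodularity and suggested that similar guarantees could be found for decentralized models.

An eMMDP assumes that a separate tracker reports where every target is. We remove the tracker. A sensor now learns only from its own scans, so its actions determine its information. A detection frees the sensor for other targets, while a miss changes its belief and can make the next scan *more* valuable. The latter effect violates adaptive submodularity [Golovin and Krause, 2011].

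We know of no earlier constant-factor guarantee for this problem. Later work on submodular team rewards concerns multi-agent MDPs [Kumar *et al.*, 2017; Chen *et al.*, 2026; Zolfimoselo *et al.*, 2026]. Recent algorithms for allocation under general correlations assume that actions do not influence information [Cetin *et al.*, 2025]. Search theory treats hidden moving targets [Brown, 1980; Washburn, 1983; Hollinger *et al.*, 2009], but with a single target the search ends at the first detection and feedback has no value. Guha *et al.* [2010] allow controlled observations in restless bandits, where a play observes one arm. Bounds on the value of feedback in stochastic submodular optimization [Asadpour and Nazerzadeh, 2016; Gupta *et al.*, 2017; Bradac *et al.*, 2019] require probes with independent outcomes. Here one scan can cover many targets, and scans for the same target are strongly dependent.

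Our main result is that the approximation threshold with independent hidden targets is $1/e\approx0.368$, well below the $1-1/e$ familiar from submodular maximization. Theorem 5 gives an algorithm with ratio $1/e-\varepsilon$, and Theorem 1 shows that $1/e+\varepsilon$ is NP-hard once the number of agents is a large enough constant. The algorithm ignores all observations. So although feedback can nearly double the reward (Theorem 3), an efficient decentralized planner cannot use it to improve the worst-case ratio. We determine the threshold more generally as a function of the probability that a target is present at all.

We also show that a factor-2 approximation is NP-hard even when all observations are shared (Theorem 2), although we do not determine the exact threshold in that case. Finally, no constant ratio survives if we allow correlated targets or observations without detection, unless P = NP (Theorem 6).

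Several of our tools are known. The concave relaxation and its forward and backward recursions come from Brown [1980] and Washburn [1983], and the same relaxation is used for coverage functions by Dughmi *et al.* [2011]. Following a random branch of an adaptive policy is the method of Gupta *et al.* [2017]. The reduction starts from the proof system and partition gadget of Feige [1998], and uses a contrast between perfect and random-like covers that appears in Feige *et al.* [2004]. The new steps are a comparison between the relaxation and policies that use feedback, and a reduction in which feedback helps only if the agents can solve an NP-hard problem.

## 2 Event-detecting POMDPs

An *event-detecting POMDP* (ePOMDP) has the following components, given explicitly with rational entries.

- There are $n$ agents and $T$ time steps. At step $t$, agent $i$ chooses an action from a finite set $A_i^t$.
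- There are $k$ targets. Target $j$ follows a Markov chain $s_j^1,\dots,s_j^T$ on a set $S_j$, with transition matrix $P_j$. The chains are independent and are unaffected by the agents.
- If agent $i$ takes action $a$ at step $t$, it *detects* target $j$ with probability $p_{ij}^t(a,s_j^t)$. Formally, detection occurs when $\xi_{ij}^t<p_{ij}^t(a,s_j^t)$, where the coins $\xi_{ij}^t$ are independent and uniform on $[0,1)$.
- After each step, an agent observes which targets it has just detected, and their current states. It observes nothing else.
- The team earns $R_j^t$ if $t$ is the first step at which any agent detects target $j$, where $R_j^1\ge\dots\ge R_j^T\ge0$.

We write $\omega_j$ for the trajectory and coins of target $j$, and $\omega_{-j}$ for those of all other targets. The dependence of $p_{ij}^t$ on $t$ is a convenience, since a clock can be added to each chain. Detection that needs several agents is treated in Section 3.5.

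Many events may not occur at all. A target is *absent* if it starts in an absorbing state in which it cannot be detected, and *present* otherwise. An instance is *$\rho$-bounded* if each target is present with probability at most $\rho$. Every instance is 1-bounded.

### 2.1 Policy structure and value function

We compare three classes of policies.

- A *schedule* fixes all actions in advance.
- In a *decentralized policy*, each agent acts on its own past observations.
- In a *centralized policy*, each agent acts on the past observations of the whole team.

Their optimal values satisfy $\mathrm{OPT}_{\rm sch}\le\mathrm{OPT}_{\rm dec}\le\mathrm{OPT}_{\rm cen}$. Randomized policies are mixtures of deterministic ones and do no better. A centralized policy can simulate delayed or noisy communication, so $\mathrm{OPT}_{\rm cen}$ bounds those variants too.

The value of a policy is its expected reward. With $R_j^{T+1}=0$ and $\Delta_j^\tau=R_j^\tau-R_j^{\tau+1}\ge0$, it is

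$$V(\pi)=\sum_{j,\tau}\Delta_j^\tau\,\Pr[\pi\text{ detects }j\text{ by step }\tau].\tag{1}$$

The threshold for $\rho$-bounded instances will be

$$\alpha(\rho)=\frac1\rho\int_0^\rho\bigl(1-e^{u-1}\bigr)\,du=1-\frac{e^\rho-1}{e\rho}.$$

It equals $1/e$ at $\rho=1$ and increases to $1-1/e$ as $\rho\to0$.

### 2.2 Hardness of ePOMDPs

We use the multi-prover system of Feige [1998, Section 2.3] in the following form.

**Lemma 1** (Feige). *For every $K\ge2$ and $\delta>0$, there are a constant $D$ and a polynomial-time algorithm that turns a 3CNF formula into:*

- *a set $\Gamma$ of seeds, and answer and label sets $B$ and $\Sigma$, each of size at most $D$;*
- *for each prover $\nu\in[K]$, a map $q_\nu$ from $\Gamma$ onto a set $Q_\nu$ of questions, with at most $D$ seeds per question;*
- *for each prover $\nu$ and seed $r$, a map $\mathrm{lab}_{\nu,r}:B\to\Sigma$.*

*A strategy gives an answer $b_\nu(q)\in B$ for each $\nu$ and $q\in Q_\nu$. It assigns to seed $r$ the $K$ labels $\mathrm{lab}_{\nu,r}(b_\nu(q_\nu(r)))$. If the formula is satisfiable, some strategy makes the $K$ labels of every seed equal. Otherwise, under every strategy, all but a $\delta$ fraction of the seeds have $K$ distinct labels.*

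**Theorem 1.** *Fix a rational $\rho\in(0,1]$ and $\varepsilon>0$. On $\rho$-bounded ePOMDPs it is NP-hard to distinguish*

$$\mathrm{OPT}_{\rm dec}\ge(\rho-\varepsilon)k\qquad\text{from}\qquad\mathrm{OPT}_{\rm dec}\le(\rho\,\alpha(\rho)+\varepsilon)k.$$

*This holds with unit rewards and detection probabilities in $\{0,1\}$. The numbers of agents, actions per step and states per target are bounded by constants depending on $\rho$ and $\varepsilon$.*

Approximating the optimal value within a constant ratio above $\alpha(\rho)$ is therefore NP-hard. Since policies can be simulated, no efficient planner can produce efficiently executable policies with such a ratio unless NP $\subseteq$ BPP.

The reduction uses the labels twice. When they agree, successive scans for a target cover disjoint possibilities and are all made by the same agent, who knows when to stop. When they differ, the scans overlap at random and are almost always made by different agents.

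*Proof.* We use integers $m,L,n,M$ and rationals $\eta,\delta>0$, to be fixed at the end. Put $J=mL$ and apply Lemma 1 with $K=nJ$. Identify the provers with *rounds* $\nu=(i,h)\in[n]\times[J]$, taken in lexicographic order. Writing $h=(u-1)L+\ell$, we call $u\in[m]$ the *phase* of the round and $\ell\in[L]$ its *position*.

**Targets.** For each seed $r$ and each map $H:\Sigma\to[n]$ there is a *group* $(r,H)$ of $M$ targets. Each target is independently absent with probability $1-\rho$. Otherwise it has a hidden *type* $(u,G)$, chosen uniformly with $u\in[m]$ and $G:\Sigma\to[L]$. Its state never changes, and its reward is 1.

**Actions.** Round $\nu=(i,h)$ has one time step for each question $q\in Q_\nu$, and only agent $i$ is active during the round. At the step for $q$, the agent chooses an answer $b\in B$. This gives the label $\sigma=\mathrm{lab}_{\nu,r}(b)$ to each seed $r$ with $q_\nu(r)=q$. It *opens* the group $(r,H)$ if $H(\sigma)=i$.

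As part of the same action, the agent *probes* at most $\kappa_hM$ targets of its choice in each opened group, where

$$\kappa_h=1-\rho\,\frac{h-1}{J}+\eta.$$

A probed target of type $(u,G)$ is detected exactly when the round has phase $u$ and position $G(\sigma)$. No other detections occur. Each step involves at most $Dn^{D}$ groups, so it has a constant number of actions. The instance has polynomial size.

**Satisfiable formulas.** Let the agents answer so that each seed $r$ always gets the same label $\sigma_r$. Group $(r,H)$ is then opened only by agent $H(\sigma_r)$, in all $J$ of its rounds. A present target can be detected in exactly one of these rounds, which is uniform on $[J]$.

The agent probes every target in the group that it has not yet detected, as long as its capacity allows. Until the capacity is exceeded, the targets to be probed in round $h$ are those that are absent or whose round is at least $h$. Their number is binomial with mean $(\kappa_h-\eta)M$. By Hoeffding's inequality, the capacity suffices in all rounds with probability at least $1-Je^{-2\eta^2M}$. In that case every present target in the group is detected. Hence

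$$\mathrm{OPT}_{\rm dec}/k\ge\rho-Je^{-2\eta^2M}.\tag{2}$$

**Unsatisfiable formulas.** Fix a deterministic decentralized policy. Its answers depend on its observations, but in each run they form a strategy in the sense of Lemma 1. Call a seed *spread* in a run if its $K$ labels are distinct. The following hold in every run.

(a) At most a $\delta$ fraction of the seeds are not spread.

(b) For each seed $r$ and each round, exactly a $1/n$ fraction of the maps $H$ have $(r,H)$ opened in that round. If $r$ is spread and $H$ is uniform, these $K$ events are independent.

Consequently, the fraction of groups that some agent opens twice is at most $\delta+n\binom J2n^{-2}\le\delta+J^2/n$. A target in any other group can be detected only by some agent's *first* probe of it.

Fix a target $j$, and let $F_j$ list the round and label of each agent's first probe of $j$. Until an agent probes $j$, its observations depend only on its own actions and the states of the other targets. Thus $F_j$ is a function of $\omega_{-j}$ and is independent of the state of $j$.

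Let $X_{j,u}$ be the number of entries of $F_j$ in phase $u$. If the labels in $F_j$ are distinct, the values of $G$ at those labels are independent. Given $F_j$, some first probe then detects $j$ with probability

$$\frac\rho m\sum_{u=1}^m\Bigl(1-(1-1/L)^{X_{j,u}}\Bigr).$$

The labels in $F_j$ can repeat only if the seed of $j$ is not spread, which by (a) affects at most a $\delta$ fraction of the targets.

By (b), round $(i,h)$ probes at most a $\kappa_h/n$ fraction of all targets. There are $nL$ rounds of phase $u$. In every run, the average of $X_{j,u}$ over $j$ is therefore at most $L\bar\kappa_u$, where $\bar\kappa_u=1-\rho(u-1)/m+\eta$. The function $X\mapsto1-(1-1/L)^X$ is increasing and concave, so Jensen's inequality gives

$$\mathrm{OPT}_{\rm dec}/k\le\frac\rho m\sum_{u=1}^m\Bigl(1-(1-1/L)^{L\bar\kappa_u}\Bigr)+2\delta+\frac{J^2}{n}.\tag{3}$$

As $m,L\to\infty$ and $\eta\to0$, the first term tends to

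$$\rho\int_0^1\bigl(1-e^{\rho v-1}\bigr)\,dv=\rho\,\alpha(\rho).$$

Choose $m,L,\eta$ to bring it within $\varepsilon/2$ of this limit. Then take $n$ and $M$ large and $\delta$ small. Equations (2) and (3) give the theorem. □

### 2.3 Hardness with shared observations

The preceding proof uses the fact that an agent does not know what the others have found. A weaker gap survives when it does.

**Theorem 2.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish ePOMDPs with $\mathrm{OPT}_{\rm cen}\ge(1-\varepsilon)k$ from those with $\mathrm{OPT}_{\rm cen}\le\bigl(\frac{e-1}{e+1}+\varepsilon\bigr)k$. This holds even with one agent and unit rewards.*

*Proof.* Use the same construction with $\rho=m=1$. Equation (2) still handles satisfiable formulas. Only one agent is active at any step, so the agents can be merged into one without changing $\mathrm{OPT}_{\rm cen}$.

Suppose the formula is unsatisfiable, and fix a deterministic centralized policy. Facts (a) and (b) still hold. Number the rounds $1,\dots,K$, and write $\kappa_\nu$ for the capacity of round $\nu$. For a given group, let $O_\nu$ indicate that it is opened in round $\nu$. Let $U_\nu$ be the fraction of its targets still undetected after that round. Define

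$$f_\nu(y)=y-O_\nu\min(\kappa_\nu,y)/L.$$

Suppose the group's label in round $\nu$ differs from all its earlier labels. Given the past, each probed target that is still undetected is then detected independently with probability $1/L$. Hence $U_\nu\ge f_\nu(U_{\nu-1})-\zeta_\nu$, where $M\zeta_\nu$ is the absolute deviation of a binomial count from its conditional mean. Setting $\zeta_\nu=0$ when the label is not new, we have $\mathbb E\zeta_\nu\le M^{-1/2}$.

Each $f_\nu$ is nondecreasing and 1-Lipschitz. Whenever the seed is spread, it follows that

$$U_K\ge f_K\circ\dots\circ f_1(1)-\sum_\nu\zeta_\nu.$$

By (b), averaging the first term over $H$ amounts to drawing the $O_\nu$ independently with mean $1/n$. Let $y_\nu$ be the expectation of $f_\nu\circ\dots\circ f_1(1)$ under this law. Then

$$\mathrm{OPT}_{\rm cen}/k\le1-y_K+\delta+KM^{-1/2}.$$

The sequence $y_\nu$ is nonincreasing, with $y_0=1$. Concavity of $\min(\kappa_\nu,\cdot)$ gives $y_\nu\ge y_{\nu-1}-\min(\kappa_\nu,y_{\nu-1})/(nL)$. Put $Y_i=y_{iL}$ and sum over the $L$ rounds of agent $i$. Since $\int_0^1\min(v,y)\,dv=y-y^2/2$ for $y\in[0,1]$, we obtain

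$$Y_i\ge Y_{i-1}-\frac1n\Bigl(Y_{i-1}-\tfrac12Y_{i-1}^2+\eta+\tfrac1L\Bigr).$$

The right side is nondecreasing in $Y_{i-1}$. Thus $Y_n$ is at least the $n$-step Euler approximation, at time 1, to

$$y'=-(y-y^2/2)-\eta-1/L,\qquad y(0)=1.$$

Without the last two terms, the solution is $2/(1+e^t)$. So $y_K\ge2/(1+e)-o(1)$ as $n,L\to\infty$ and $\eta\to0$. Taking $M$ large and $\delta$ small afterwards completes the proof. □

Since $(e-1)/(e+1)\approx0.462$, a factor-2 approximation is NP-hard once the targets are hidden, even with free communication.

## 3 Schedules and ePOMDPs

A schedule selects one action for each pair $(i,t)$, so it is a base of a partition matroid, and its value is a coverage function. The difficulty is to compare schedules with policies that use feedback. We make this comparison one target at a time.

### 3.1 The silent run

Fix a deterministic centralized policy $\pi$, a target $j$ and the outcomes $\omega_{-j}$. Run $\pi$ while reporting detections of all other targets truthfully and never reporting $j$. This produces a schedule $\bar a=(\bar a_i^t)$, which we call the *silent run*. It does not depend on $\omega_j$.

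Let $c_t$ be the probability, over $\omega_j$, that $\bar a$ detects $j$ by step $t$. In a $\rho$-bounded instance, $0=c_0\le c_1\le\dots\le c_T\le\rho$.

**Lemma 2.** *Conditioned on $\omega_{-j}$, the policy $\pi$ detects $j$ by step $t$ with probability $c_t$. With probability at least $1-c_{t-1}$, it agrees with $\bar a$ at all of the steps $1,\dots,t$.*

*Proof.* By induction on time, the real and silent runs produce the same observations as long as $j$ is undetected. They therefore take the same actions up to and including the first step at which $\bar a$ detects $j$, or throughout if there is no such step. Since targets are independent, conditioning on $\omega_{-j}$ does not change the law of $\omega_j$. □

### 3.2 The value of feedback

**Theorem 3.** *In every $\rho$-bounded ePOMDP, $\mathrm{OPT}_{\rm sch}\ge(1-\rho/2)\,\mathrm{OPT}_{\rm cen}$. The constant is best possible, even with one agent and stationary targets.*

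*Proof.* Run an optimal deterministic centralized policy on an independent copy $\omega'$ of all the targets, and use its actions as a schedule. Fix $j$ and $\tau$, condition on $\omega'_{-j}$, and let $\bar a$ be the silent run.

The real target is first detected by $\bar a$ at step $t$ with probability $c_t-c_{t-1}$. Independently, the sampled schedule agrees with $\bar a$ through step $t$ with probability at least $1-c_{t-1}$. So the sampled schedule detects $j$ by step $\tau$ with probability at least

$$\sum_{t\le\tau}(c_t-c_{t-1})(1-c_{t-1})\ge\int_0^{c_\tau}(1-u)\,du\ge(1-\rho/2)\,c_\tau.$$

Averaging over $\omega'_{-j}$ and applying Lemma 2 and Eq. (1) proves the inequality.

For tightness, give each of $T$ unit-reward targets its own $m$ cells. A target is present with probability $\rho$, and then occupies a uniformly chosen cell. One agent inspects one cell per step, so any schedule earns at most $\rho T/m$.

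A policy can instead search each target's cells until it finds the target or exhausts them. This takes $\bar m=(1-\rho)m+\rho(m+1)/2$ steps per target on average. By the law of large numbers, it earns $(1-o(1))\rho T/\bar m$ as $T\to\infty$. Finally, $\bar m/m\to1-\rho/2$ as $m\to\infty$. □

For $\rho=1$, combining Theorem 3 with a $(1-1/e)$-approximation for coverage gives only $0.316$. To reach $1/e$, we bound the two losses together.

### 3.3 A concave relaxation

A *fractional schedule* $x$ gives a distribution $x_i^t$ on $A_i^t$ for every $(i,t)$. Let $V(x)$ be the value obtained by sampling these distributions independently. For a state $s\in S_j$ and a trajectory $\mathbf s=(s^1,\dots,s^T)$, define

$$\lambda_j^t(x,s)=\sum_{i,a}x_i^t(a)\,p_{ij}^t(a,s),\qquad z_j^\tau(x,\mathbf s)=\sum_{t\le\tau}\lambda_j^t(x,s^t).$$

With $\phi(z)=1-e^{-z}$, the relaxed value is

$$\Psi(x)=\sum_{j,\tau}\Delta_j^\tau\;\mathbb E_{\mathbf s}\,\phi\bigl(z_j^\tau(x,\mathbf s)\bigr),$$

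where $\mathbf s$ is drawn from the chain of target $j$. The function $\Psi$ is concave. Given $\mathbf s$, the attempts to detect $j$ are independent, so the inequality $1-y\le e^{-y}$ gives

$$\Psi(x)\le V(x)\le\mathrm{OPT}_{\rm sch}.\tag{4}$$

**Theorem 4.** *In every $\rho$-bounded ePOMDP, $\max_x\Psi(x)\ge\alpha(\rho)\,\mathrm{OPT}_{\rm cen}$.*

*Proof.* Let $\pi$ be an optimal deterministic centralized policy. Let $x^\star$ record the probability with which $\pi$ takes each action at each $(i,t)$. By Eq. (1), it suffices to prove, for each $j$ and $\tau$, that

$$\mathbb E_{\mathbf s}\,\phi\bigl(z_j^\tau(x^\star,\mathbf s)\bigr)\ge\alpha(\rho)\Pr[\pi\text{ detects }j\text{ by step }\tau].\tag{5}$$

Condition on $\omega_{-j}$. Let $y$ be the fractional schedule of conditional action probabilities, and let $\bar a$ be the silent run. By Lemma 2, $y_i^t(\bar a_i^t)\ge1-c_{t-1}$.

Let $w_t(\mathbf s)$ be the probability that $\bar a$ first detects $j$ at step $t$, given the trajectory $\mathbf s$. Then $\sum_tw_t(\mathbf s)\le1$ and $\mathbb E_{\mathbf s}w_t(\mathbf s)=c_t-c_{t-1}$. The union bound gives $w_t(\mathbf s)\le\sum_ip_{ij}^t(\bar a_i^t,s^t)$, and hence

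$$z_j^\tau(y,\mathbf s)\ge\sum_{t\le\tau}w_t(\mathbf s)\,(1-c_{t-1}).$$

The function $\phi$ is increasing and concave with $\phi(0)=0$. Jensen's inequality, with the weights $w_t(\mathbf s)$ and the remaining weight on 0, yields

$$\phi\bigl(z_j^\tau(y,\mathbf s)\bigr)\ge\sum_{t\le\tau}w_t(\mathbf s)\,\phi(1-c_{t-1}).$$

Take the expectation over $\mathbf s$. Since $u\mapsto\phi(1-u)$ is decreasing and $c_\tau\le\rho$,

$$\mathbb E_{\mathbf s}\,\phi\bigl(z_j^\tau(y,\mathbf s)\bigr)\ge\sum_{t\le\tau}(c_t-c_{t-1})\,\phi(1-c_{t-1})\ge\int_0^{c_\tau}\phi(1-u)\,du\ge\alpha(\rho)\,c_\tau.$$

Now average over $\omega_{-j}$. The mean of $y$ is $x^\star$, and the left side is concave in $y$. By Lemma 2, the mean of $c_\tau$ is the probability in Eq. (5). This proves Eq. (5). □

### 3.4 The planning algorithm

Algorithm 1 maximizes $\Psi$ by the method of Frank and Wolfe [1956], and then rounds one decision at a time. The partial derivative of $\Psi$ with respect to $x_i^t(a)$ is

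$$g_i^t(a)=\sum_j\sum_{s\in S_j}W_j^t(s)\,p_{ij}^t(a,s),$$

where

$$W_j^t(s)=\sum_{\tau\ge t}\Delta_j^\tau\;\mathbb E_{\mathbf s}\Bigl[\mathbf 1\{s^t=s\}\,e^{-z_j^\tau(x,\mathbf s)}\Bigr].$$

By the Markov property, $W_j^t(s)=\mu_j^t(s)\beta_j^t(s)$. Here $\mu_j^1$ is the initial distribution, $\beta_j^{T+1}=0$, and

$$\mu_j^{t+1}(s')=\sum_s\mu_j^t(s)\,e^{-\lambda_j^t(x,s)}P_j(s'\mid s),$$

$$\beta_j^t(s)=e^{-\lambda_j^t(x,s)}\Bigl(\Delta_j^t+\sum_{s'}P_j(s'\mid s)\,\beta_j^{t+1}(s')\Bigr).$$

All terms are nonnegative. Polynomially many bits of precision therefore suffice to compute $\hat g$ with $(1-\gamma)g\le\hat g\le g$, for the step size $\gamma$ below.

**Algorithm 1: Relax and Round**

```
N ← nT;  γ ← ε/(4N²);  x ← any schedule
repeat ⌈ln(2/ε)/γ⌉ times
    compute ĝ at x by the forward and backward recursions
    for each (i,t):  v[i,t] ← an action a maximizing ĝ[i,t](a)
    x ← (1−γ)x + γv
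for each (i,t) in turn:
    replace x[i,t] by the action in its support that maximizes V(x)
return x
```

**Theorem 5.** *For every $\rho$-bounded ePOMDP and rational $\varepsilon\in(0,1)$, Algorithm 1 returns a schedule of value at least $(\alpha(\rho)-\varepsilon)\,\mathrm{OPT}_{\rm cen}$. In particular, its ratio is at least $1/e-\varepsilon$ on every ePOMDP, against both decentralized and centralized policies. It is deterministic and runs in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Write $O=\mathrm{OPT}_{\rm sch}$. Since rewards are nonnegative and nonincreasing, any schedule that uses action $a$ at $(i,t)$ earns at least $\sum_jR_j^t\,\mathbb E\,p_{ij}^t(a,s_j^t)$. This quantity is thus at most $O$. Summing over the $N$ pairs $(i,t)$ gives, for every fractional schedule $x$,

$$\sum_{j,\tau}\Delta_j^\tau\,\mathbb E_{\mathbf s}\,z_j^\tau(x,\mathbf s)\le NO.\tag{6}$$

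Let $x^\circ$ maximize $\Psi$, and consider an iteration starting at $x$. Equation (6) implies $\langle g,x^\circ\rangle\le NO$. The choice of $v$ gives $\langle g,v\rangle\ge(1-\gamma)\langle g,x^\circ\rangle$. By concavity,

$$\langle g,v-x\rangle\ge\Psi(x^\circ)-\Psi(x)-\gamma NO.$$

Each $z=z_j^\tau(\cdot,\mathbf s)$ takes values in $[0,N]$, so $(z(v)-z(x))^2\le N(z(v)+z(x))$. Together with $|\phi''|\le1$ and Eq. (6), this shows that the second derivative of $\Psi$ along the segment from $x$ to $v$ is at least $-2N^2O$.

By Taylor's theorem, the gap $E=\Psi(x^\circ)-\Psi(x)$ therefore satisfies

$$E_{\rm new}\le(1-\gamma)E+2\gamma^2N^2O.$$

Initially $E\le O$ by Eq. (4). After $r=\lceil\ln(2/\varepsilon)/\gamma\rceil$ iterations,

$$E\le(e^{-\gamma r}+2\gamma N^2)\,O\le\varepsilon O.$$

Theorem 4 and Eq. (4) now give $V(x)\ge(\alpha(\rho)-\varepsilon)\,\mathrm{OPT}_{\rm cen}$.

The value $V(x)$ is linear in each distribution $x_i^t$, so rounding never decreases it. It is computed exactly by the forward recursion, with $\prod_i\bigl(1-\sum_ax_i^t(a)p_{ij}^t(a,s)\bigr)$ in place of $e^{-\lambda_j^t(x,s)}$. Every step takes polynomial time. □

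**Complexity.** Let $A$ bound the size of an action set. One evaluation of the gradient or of $V$ takes $O\bigl(T\sum_j|S_j|(|S_j|+nA)\bigr)$ arithmetic operations. The algorithm makes $O(N^2\varepsilon^{-1}\log(2/\varepsilon)+NA)$ evaluations. The operation count is linear in the number of targets, and neither the joint state space nor any observation history is enumerated.

Theorems 1 and 5 together show that the approximation threshold for decentralized policies is exactly $\alpha(\rho)$, for each fixed rational $\rho\in(0,1]$.

### 3.5 Collaborative detection

In an eMMDP, a target at location $l$ can be detected only if at least $d$ agents scan $l$. Suppose that such an attempt succeeds with probability $\theta$, and that nothing is observed without a successful detection. We treat the whole team as one agent whose actions are joint actions. Theorems 3 and 4 then apply unchanged.

The joint action set is exponentially large, but Algorithm 1 searches it only to maximize the gradient. At step $t$, this means maximizing

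$$\sum_l\Bigl(\theta\sum_jW_j^t(l)\Bigr)\,\mathbf 1\{\text{at least }d\text{ agents scan }l\}.$$

This is the constraint optimization problem of Kumar and Zilberstein [2009], with one constraint per location and new weights. Bucket elimination [Dechter, 1999] solves it in time exponential only in the induced width of the interaction hypergraph. Each iteration adds at most one joint action per step to the support of $x$. Hence the guarantee of Theorem 5 holds in polynomial time for networks of bounded induced width.

### 3.6 Online bounds

The relaxation also certifies the quality of any policy on a given instance. For every fractional schedule $x$ with gradient $g$, concavity and Theorem 4 give

$$\mathrm{OPT}_{\rm cen}\le\frac1{\alpha(\rho)}\Bigl(\Psi(x)+\sum_{i,t}\max_ag_i^t(a)-\langle g,x\rangle\Bigr).$$

The right side needs one pass of the recursions, and it bounds the value of every history-dependent policy.

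## 4 Limits of the model

Lemma 2 uses two assumptions: targets are independent, and nothing about a target is reported before it is detected. Neither can be dropped. Call a signal a *cue* if it earns no reward and its distribution may depend on the action and on a target's state. The reduction below adapts the one-time-pad idea behind conditional disclosure of secrets [Gertner *et al.*, 2000].

**Theorem 6.** *Approximating the optimal value within any positive constant ratio is NP-hard in each of the following extensions, even with one agent:*

1. *there is one target, and the agent also receives cues;*
2. *there are no cues, but the states of the targets are functions of one common, explicitly given Markov chain.*

*Proof.* Apply Lemma 1 with $K=2$, and let $C=\lceil1/\delta\rceil$. The target has reward 1 and a fixed hidden state $(r,G,w)$, chosen uniformly with $r\in\Gamma$, $G:\Sigma\to\mathbb Z_C$ and $w\in\mathbb Z_C$.

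There is one step for each question of prover 1, and then one for each question of prover 2. At the step for $(\nu,q)$, the agent chooses an answer $b$ and receives a cue in $\mathbb Z_C$. If $q\ne q_\nu(r)$, the cue is fresh uniform noise. Otherwise, with $\sigma_\nu=\mathrm{lab}_{\nu,r}(b)$, the cue is $G(\sigma_1)$ for $\nu=1$ and $G(\sigma_2)+w$ for $\nu=2$. A further cue then reveals $r$. In the last step the agent names an element of $\mathbb Z_C$, and it detects the target exactly when it names $w$.

For a satisfiable formula, the agent can ensure $\sigma_1=\sigma_2$ and recover $w$ by subtraction. The value is 1.

For an unsatisfiable formula, fix a deterministic policy. Given $r$, the cues in $\mathbb Z_C$ are independent and uniform, since $w$ masks the second special cue. The answers are thus independent of $r$, so $\Pr[\sigma_1=\sigma_2]\le\delta$. If $\sigma_1\ne\sigma_2$, then $G(\sigma_2)$ masks $w$, which remains uniform given everything observed. The value is at most $\delta+1/C\le2\delta$. This proves part 1.

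For part 2, replace the cues by zero-reward targets with two states, on and off. Target $(b,y)$ is on when answer $b$ would produce cue $y$ at the current step, and action $b$ detects it when it is on. One more target for each seed reveals $r$ in the same way, at the appropriate step. All these states are functions of the chain consisting of $(r,G,w)$, a clock and the current noise value. This chain has polynomially many states. □

## 5 Conclusion

We studied event detection with independent hidden targets, nonincreasing rewards and sensors that learn only from their own detections. The approximation threshold is exactly $1/e$, and more generally $\alpha(\rho)$ when each target is present with probability at most $\rho$. A fixed schedule comes within any $\varepsilon$ of the threshold, with no communication during execution. Feedback can improve the reward by a factor approaching 2, but exploiting it enough to improve the worst-case ratio is NP-hard.

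Two cases remain open. For centralized policies, the threshold lies between $1/e$ and $(e-1)/(e+1)$, and closing this gap would measure the computational value of communication. In addition, the number of agents in Theorem 1 grows as $\varepsilon$ shrinks, so we have not determined the exact threshold for a team of any fixed size.

## References

[Asadpour and Nazerzadeh, 2016] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8), 2016.

[Bernstein *et al.*, 2002] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4), 2002.

[Bradac *et al.*, 2019] D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.

[Brown, 1980] S. S. Brown. Optimal search for a moving target in discrete time and space. *Operations Research*, 28(6), 1980.

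[Cetin *et al.*, 2025] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[Chen *et al.*, 2026] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[Dechter, 1999] R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113(1–2), 1999.

[Dughmi *et al.*, 2011] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.

[Feige, 1998] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[Feige *et al.*, 2004] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

[Frank and Wolfe, 1956] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

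[Gertner *et al.*, 2000] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences*, 60(3), 2000.

[Golovin and Krause, 2011] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

[Guha *et al.*, 2010] S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1), 2010.

[Gupta *et al.*, 2017] A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*, 2017.

[Hollinger *et al.*, 2009] G. Hollinger, S. Singh, J. Djugash, and A. Kehagias. Efficient multi-robot search for a moving target. *International Journal of Robotics Research*, 28(2), 2009.

[Kumar and Zilberstein, 2009] A. Kumar and S. Zilberstein. Event-detecting multi-agent MDPs: Complexity and constant-factor approximation. In *IJCAI*, 2009.

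[Kumar *et al.*, 2017] R. R. Kumar, P. Varakantham, and A. Kumar. Decentralized planning in stochastic environments with submodular rewards. In *AAAI*, 2017.

[Nair *et al.*, 2005] R. Nair, P. Varakantham, M. Tambe, and M. Yokoo. Networked distributed POMDPs: A synthesis of distributed constraint optimization and POMDPs. In *AAAI*, 2005.

[Rabinovich *et al.*, 2003] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. The complexity of multiagent systems: The price of silence. In *AAMAS*, 2003.

[Washburn, 1983] A. R. Washburn. Search for a moving target: The FAB algorithm. *Operations Research*, 31(4), 1983.

[Zolfimoselo *et al.*, 2026] Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour. Cooperative multi-agent reinforcement learning with submodular trajectory rewards. arXiv:2611.04774, 2026.
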